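# How accurate is Mixture-Wasserstein dynamic programming?

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian mixtures (GM) are an economical way to represent returns in distributional reinforcement learning. Antonetti, Donâncio and Forbes proposed keeping them at $K$ components by a projection in a Mixture-Wasserstein (MW) distance. We determine the worst-case long-run 1-Wasserstein error of the resulting dynamic programming algorithm, up to constants depending only on the reward dimension $d$. The setting is policy evaluation in finite MDPs with GM rewards, exact projections, horizon $H=1/(1-\gamma)\ge2$ and returns normalized to unit scale.

For scalar rewards the error is of order $\min\{1,H/K\}^{2/3}$, whereas $K$ weighted particles achieve $O(H/K)$. The rate $K^{-2/3}$ already occurs on one fixed MDP. In dimension $d$, with the square-root covariance cost proposed by the same authors, a small constant error requires at least order $H^{d(d+3)/4}$ components in the worst case. We also determine how much reward noise improves these rates. The improvement is never enough to overtake particles in order of magnitude.

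## 1 Introduction

Distributional reinforcement learning (DRL) estimates the law of the return of a policy (Bellemare et al., 2023). Bellman updates make this law more complex at every step. An implementable algorithm therefore combines a finite representation with a projection back onto it, and its accuracy depends on both.

Gaussian mixtures were brought to DRL by Choi et al. (2019). Antonetti, Donâncio & Forbes paired them with the MW distance of Delon & Desolneux (2020), and gave a variant for vector rewards. One of their motivations is that discrete representations approximate slowly and need many parameters. Their analysis concerns contraction properties, and leaves open how close the algorithm gets to the true return.

In this paper we answer that question for exact dynamic programming, under the normalization of Section 2.1. The contributions are as follows.

- We give matching upper and lower bounds on the worst-case error, jointly in the number of components, the horizon and the reward noise, in every dimension (Theorem 1). For scalar rewards with no noise floor and $K\ge H$, the order is $(H/K)^{2/3}$.
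- We construct a single scalar MDP on which the error has order $K^{-2/3}$ for all $K\ge2$, while particles have error $O(1/K)$ (Theorem 3).
- We bound the Wasserstein error of one optimal MW reduction of any finite mixture with bounded parameters (Theorems 2 and 4). No regularity of the mixing measure is needed.

Overall, the loss is due to the projection, since particles are themselves degenerate Gaussian mixtures. MW pays the same price for merging two wide components as for merging two narrow ones at the same parameter distance, although the second merge changes the law much more.

## 2 Distributional RL

We evaluate a fixed policy $\pi$ in a finite MDP and treat state-action pairs as states $x\in\mathcal X$. The transition kernel is $P$, and the reward at $x$ has law $\rho(x)$ on $\mathbb R^d$. With $T_\gamma(y)=\gamma y$, the return function $\eta^\pi$ is the fixed point of
$$\mathcal T^\pi\eta(x)=\rho(x)*\sum_{x'}P(x'\mid x)\,(T_\gamma)_\#\eta(x').$$
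Errors are measured by $\overline W_1(\eta,\eta')=\max_xW_1(\eta(x),\eta'(x))$. The symbols $\lesssim,\gtrsim,\asymp$ hide constants depending only on $d$.

### 2.1 Gaussian mixture representations

Let $\mathcal Z=\mathbb R^d\times\mathrm{Sym}_d$, with norm $|(\mu,S)|^2=|\mu|^2+\|S\|_F^2$. Its dimension is
$$q=d(d+3)/2 .$$
A point $(\mu,S)$ with $S\succeq0$ stands for the possibly degenerate Gaussian $\mathcal N(\mu,S^2)$. A finite mixture $\eta$ corresponds to a unique finitely supported mixing measure $m_\eta$ on $\mathcal Z$. We write $\mathcal M_K$ for the mixtures with at most $K$ components.

For a noise floor $\sigma\in[0,1/2]$ we use the following normalization.

**(N$_\sigma$)** Each $\rho(x)$ is a finite GM whose components $\mathcal N(\mu,\Sigma)$ satisfy $|\mu|\le1-\gamma$ and $\sigma^2(1-\gamma^2)I\preceq\Sigma\preceq(1-\gamma^2)I$.

Every finite MDP with finite GM rewards satisfies (N$_0$) after rescaling. Under (N$_\sigma$), the operator $\mathcal T^\pi$ keeps all components in the convex set
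$$\mathcal B_\sigma=\{(\mu,S):|\mu|\le1,\ \sigma I\preceq S\preceq I\}.$$

### 2.2 Mixture-Wasserstein projection

Set $\mathrm{MW}(\eta,\eta')=W_2(m_\eta,m_{\eta'})$. For $d=1$ this is the distance $\mathrm{MW}_2$ of Delon & Desolneux. For general $d$ it is the distance $\mathrm{MW}_{F,\mathcal M^d}$ of Antonetti et al. (Section 7). A *projection* of $\eta$ is any minimizer of $\mathrm{MW}(\eta,\cdot)$ over $\mathcal M_K$. Its components are averages of those of $\eta$ (Lemma 1), so projections also preserve $\mathcal B_\sigma$.

Theorem 6 of Antonetti et al. asserts that the projection is non-expansive. This fails for $K=2$. Take three equally weighted scalar components with a common variance and means $-1,u,1$. For small $u>0$ the last two are merged, and for small $u<0$ the first two are merged, so the projection jumps at $u=0$. We therefore use neither that assertion nor the convergence deduced from it.

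### 2.3 Accuracy of GM dynamic programming

A *run* starts from any $\eta_0\in\mathcal M_K^{\mathcal X}$ with components in $\mathcal B_\sigma$, and lets $\eta_{n+1}(x)$ be any projection of $\mathcal T^\pi\eta_n(x)$. This is the synchronous iteration of Algorithm 1 of Antonetti et al. Define
$$\mathcal E_d(K,\gamma,\sigma)=\sup\ \limsup_{n\to\infty}\overline W_1(\eta_n,\eta^\pi),$$
where the supremum is over finite MDPs satisfying (N$_\sigma$) and over their runs. Our main result follows. All proofs are in the Appendix.

**Theorem 1.** *Let $d,K\ge1$, $\gamma\in[1/2,1)$ and $\sigma\in[0,1/2]$. Put*
$$\varepsilon=HK^{-2/q},\qquad \beta=1-\frac{2d}{q+2}\in(0,1).$$
*Then, with $0^{-\beta}=\infty$,*
$$\mathcal E_d(K,\gamma,\sigma)\asymp\min\big\{1,\ \varepsilon^{1/(1+\beta)},\ \varepsilon\,\sigma^{-\beta}\big\}.$$
*The lower bound is attained by an MDP, depending on $(d,K,\gamma,\sigma)$, in which each reward is a single Gaussian and all runs converge to the same limit. It already holds for the marginal law of one coordinate of the return.*

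For scalar rewards, Theorem 1 reads
$$\mathcal E_1(K,\gamma,\sigma)\asymp\min\Big\{1,\ \Big(\frac HK\Big)^{2/3},\ \frac{H}{K\sqrt\sigma}\Big\}.$$

For comparison, the *particle recursion* starts from $\delta_0$ and replaces each Bellman update by a $W_2$-nearest law with at most $K$ atoms. Standard quantization theory gives the following bound.

**Proposition 1.** *Under (N$_0$), the particle iterates $\nu_n$ satisfy $\limsup_n\overline W_1(\nu_n,\eta^\pi)\lesssim\min\{1,HK^{-1/d}\}$.*

Since $q\ge2d$, this bound is never of larger order than $\mathcal E_d$. For fixed $\gamma$ and $\sigma$ it is polynomially smaller in $K$, except when $d=1$ and $\sigma>0$.

**Table 1.** Worst-case error as a function of $K$, for fixed $\gamma$.

| $d$ | MW, $\sigma=0$ (exact order) | MW, fixed $\sigma>0$ (exact order) | Particles (upper bound) |
|---|---|---|---|
| 1 | $K^{-2/3}$ | $K^{-1}$ | $K^{-1}$ |
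| 2 | $K^{-7/25}$ | $K^{-2/5}$ | $K^{-1/2}$ |
| 3 | $K^{-11/72}$ | $K^{-2/9}$ | $K^{-1/3}$ |

## 3 Related work

For bounded scalar returns of unit range, quantile dynamic programming has $W_1$ error $O(H/K)$ (Rowland et al., 2024). Wiltzer et al. (2024) give error bounds in maximum mean discrepancy for multivariate particle and categorical methods. Like them, we sum one-step errors without assuming that the iteration converges.

Reducing a mixture by transporting its components was studied by Assa & Plataniotis (2018) and by Zhang et al. (2023), who prove convergence of an algorithm for computing the reduction. Ma et al. (2024) determine the error of the *best* finite approximation of scalar Gaussian location mixtures, which decays at least exponentially when the means are bounded. They note that rates for practical reduction methods remain to be found.

The MW projection is $K$-means quantization in $\mathcal Z$. The usual distortion estimate (Graf & Luschgy, 2000) gives only $\mathcal E_d\lesssim HK^{-1/q}$. Second-order cubature bounds for quantizers (Pagès, 1998; see also Lemaire et al., 2020), combined with Gaussian smoothing, would give the upper bound of Theorem 1 with $\beta$ replaced by $1$. To reach the correct $\beta$ we use an exchange argument adapted from the micro–macro inequalities of Graf et al. (2012). We know of no earlier sharp rate for the MW algorithm.

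## 4 Error of one projection

The upper bounds rest on a local property of optimal projections: no small region contains much mass that is far from every retained component. Write $\tau=K^{-1-2/q}$.

**Lemma 1.** *Let $\eta$ be a finite mixture with more than $K$ components and let $\eta'$ be a projection. Let $\mathcal C$ be the support of $m_{\eta'}$, whose points we call centres. Let $(Z,\hat Z)$ be an optimal coupling of $m_\eta$ and $m_{\eta'}$, and put $R=|Z-\hat Z|$.*

*(i) $R=\mathrm{dist}(Z,\mathcal C)$ and $\mathbb E[Z\mid\hat Z]=\hat Z$.*

*(ii) For every $y\in\mathcal Z$ and all distinct $c,c'\in\mathcal C$,*
$$\mathbb E\,(R^2-|Z-y|^2)_+\le\mathbb P(\hat Z=c)\,|c-c'|^2 .$$

*(iii) Suppose that the components of $\eta$ lie in $\mathcal B_0$, and let $A_r=\{r/2<R\le r\}$. Then $\mathbb ER^2\lesssim K^{-2/q}$, and $\mathbb P(A_r,\ Z\in O)\lesssim\tau/r^2$ for every ball $O$ of radius $r$.*

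To propagate errors through the recursion we use the smoothed distance
$$W^{(s)}(\eta,\eta')=W_1\big(\eta*\mathcal N(0,s^2I),\ \eta'*\mathcal N(0,s^2I)\big).$$

**Theorem 2.** *Let $d=1$, let $\eta$ be a finite mixture with components in $\mathcal B_\sigma$, and let $\eta'$ be a projection. For $s\in[0,1]$ with $s+\sigma>0$,*
$$W^{(s)}(\eta,\eta')\lesssim K^{-1}(s+\sigma)^{-1/2}.$$

## 5 MDPs with large error

Our examples mix two populations. Wide components fill a two-dimensional region of the (mean, standard deviation) half-plane, where an extra centre lowers the squared MW cost by order $K^{-2}$. Narrow components fill a segment. If the segment has $K_1$ centres, removing one costs order $K_1^{-3}$. The optimum therefore gives the narrow components only about $K^{2/3}$ centres, and this happens on a fixed MDP.

**Theorem 3.** *There are a finite MDP with scalar GM rewards and $\gamma=1/2$, and constants $c,C>0$, such that for every $K\ge2$ every run started from $\delta_0$ satisfies*
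$$cK^{-2/3}\le\liminf_n\overline W_1(\eta_n,\eta^\pi)\le\limsup_n\overline W_1(\eta_n,\eta^\pi)\le CK^{-2/3}.$$
*On the same MDP, the particle recursion has long-run error at most $C/K$.*

The dependence on $H$ in Theorem 1 needs a second construction. There the transitions split every narrow component in two at each of about $H$ steps. Each time, the unique projection merges the two halves again, so the algorithm erases an entire random walk from the return.

## 6 Extension to vector rewards

For $d\ge2$ a component may be narrow in one direction and wide in the others. The matrices $S$ with an eigenvalue below $t$ occupy a volume of order $t$, and counting all of them as harmful does not give the right rate. However, an oscillation of wavelength $t$ in direction $u$ only detects components with $|Su|\lesssim t$, which occupy a volume $O(t^d)$. Different directions are orthogonal in Fourier space, as in the classical $L^2$ smoothing estimate for the Radon transform. This leads to the following bound.

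**Theorem 4.** *Let $d\ge2$, let $\eta$ be a finite mixture with components in $\mathcal B_\sigma$, and let $\eta'$ be a projection. For $s\in[0,1]$ with $s+\sigma>0$,*
$$W^{(s)}(\eta,\eta')\lesssim K^{-2/q}(s+\sigma)^{-\beta}.$$

## 7 Conclusion

We determined the worst-case accuracy of exact MW dynamic programming. For normalized scalar rewards with no noise floor, a small error $\delta$ requires order $H\delta^{-3/2}$ components, whereas order $H\delta^{-1}$ particles suffice. No sharper analysis or tie-breaking rule can close this gap.

These are worst-case statements, and we did not optimize the constants. They do not cover sampled temporal-difference updates or other costs between Gaussian components. The examples suggest studying costs that penalize the merging of narrow components more heavily.

## References

M. Antonetti, H. Donâncio and F. Forbes. An analysis of distributional reinforcement learning with Gaussian mixtures. OpenReview, forum b4VgI1RTv8.

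A. Assa and K. N. Plataniotis. Wasserstein-distance-based Gaussian mixture reduction. *IEEE Signal Processing Letters*, 2018.

M. G. Bellemare, W. Dabney and M. Rowland. *Distributional Reinforcement Learning*. MIT Press, 2023.

Y. Choi, K. Lee and S. Oh. Distributional deep reinforcement learning with a mixture of Gaussians. *ICRA*, 2019.

J. Delon and A. Desolneux. A Wasserstein-type distance in the space of Gaussian mixture models. *SIAM Journal on Imaging Sciences*, 2020.

S. Graf and H. Luschgy. *Foundations of Quantization for Probability Distributions*. Springer, 2000.

S. Graf, H. Luschgy and G. Pagès. The local quantization behavior of absolutely continuous probabilities. *Annals of Probability*, 2012. arXiv:1009.5093.

V. Lemaire, T. Montes and G. Pagès. New weak error bounds and expansions for optimal quantization. *Journal of Computational and Applied Mathematics*, 2020. arXiv:1903.10330.

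Y. Ma, Y. Wu and P. Yang. On the best approximation by finite Gaussian mixtures. arXiv:2404.08913, 2024.

G. Pagès. A space quantization method for numerical integration. *Journal of Computational and Applied Mathematics*, 1998.

M. Rowland et al. An analysis of quantile temporal-difference learning. *Journal of Machine Learning Research*, 2024.

H. Wiltzer, J. Farebrother, A. Gretton and M. Rowland. Foundations of multivariate distributional reinforcement learning. *NeurIPS*, 2024.

Q. Zhang, A. G. Zhang and J. Chen. Gaussian mixture reduction with composite transportation divergence. arXiv:2002.08410, 2023.

## A Proofs of main results

We use the dual formula $W_1(\eta,\eta')=\sup\int\varphi\,d(\eta-\eta')$, the supremum being over 1-Lipschitz $\varphi$. A *dyadic* number is an integer power of 2. The letters $\zeta,\zeta'$ denote independent standard Gaussian vectors.

### A.1 Proof of Theorem 1: upper bound

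The distance $W_1$ is jointly convex, scales linearly, and does not increase under convolution. Hence
$$\overline W^{(s)}(\mathcal T^\pi\eta,\mathcal T^\pi\eta')\le\gamma\,\overline W^{(s/\gamma)}(\eta,\eta')\le\gamma\,\overline W^{(s)}(\eta,\eta').$$
By Theorems 2 and 4, the errors $e_n=\overline W^{(s)}(\eta_n,\eta^\pi)$ satisfy $e_{n+1}\le\gamma e_n+CK^{-2/q}(s+\sigma)^{-\beta}$. Since $W_1\le W^{(s)}+2s\sqrt d$,
$$\limsup_n\overline W_1(\eta_n,\eta^\pi)\lesssim s+\varepsilon(s+\sigma)^{-\beta}.$$
If $\sigma>0$, the choice $s=0$ gives $\varepsilon\sigma^{-\beta}$. If $\varepsilon\le1$, the choice $s=\varepsilon^{1/(1+\beta)}$ gives $\varepsilon^{1/(1+\beta)}$. Finally, both $\eta_n$ and $\eta^\pi=\lim_n(\mathcal T^\pi)^n\eta_0$ have first absolute moments at most $1+\sqrt d$, which gives the constant bound. ∎

### A.2 Proof of Theorem 1: lower bound

**Scales.** Let $\ell=\min\{1,\max(\sigma,\varepsilon^{1/(1+\beta)})\}$, so that $\ell\ge\sigma$. The rate in the theorem equals $\min\{\ell,\varepsilon\ell^{-\beta}\}$. Put
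$$h=K^{-1/q}\ell^{(1-\beta)/2},\qquad M=\lceil K\ell^{1-\beta}\rceil\le K .$$
Because $\ell^{1+\beta}\ge K^{-2/q}$, we have $h\le\ell$. Also $K\ell^{1-\beta}=\ell^d/h^q\ge1$. Therefore
$$M\le2\ell^d/h^q,\qquad h\sqrt{K/M}\le K^{-1/q},\qquad Hh^2/\ell=\varepsilon\ell^{-\beta}.\tag{1}$$

**Components.** Let $\Omega$ be the set of $(\mu,S)$ such that:

- $\mu_i\in[0,1/(8d)]$ for $i<d$;
- $\mu_d\in[2\pi k\ell,\ 2\pi k\ell+\ell/4]$ for some integer $0\le k\le1/(8\pi\ell)$;
- $S=\mathrm{diag}(\tfrac34,\dots,\tfrac34,\sigma+\tfrac\ell4)+X$, where the entries of the symmetric matrix $X$ are bounded in absolute value by $\ell/(8d)$ in the last row and column, and by $1/(8d)$ elsewhere.

Such an $S$ satisfies $S\preceq I$ and $|Se_d|\le2\ell$. In $S-\sigma I$, the upper block is at least $I/8$, the corner entry is at least $\ell/8$, and the off-diagonal column has norm at most $\ell/8$. The Schur complement is thus nonnegative, so $S\succeq\sigma I$.

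Let $\Omega'$ be given by the same conditions on $\mu_i$ for $i<d$, together with $\mu_d\in[-\frac34,-\frac12]$ and $S=\frac34I+X$, where $|X_{ij}|\le1/(8d)$. Then $\Omega'\subset\mathcal B_\sigma$. A shift of $\Omega$ by at most $\ell/4$ along $e=(e_d,0)$ stays in $\mathcal B_\sigma$, at distance at least $1/4$ from $\Omega'$.

The set $\Omega$ consists of $\gtrsim1/\ell$ disjoint boxes. Each has $d+1$ sides of length $\gtrsim\ell$, and its other sides have length $\gtrsim1$. For small $c_1$, a grid of mesh $c_1h$ therefore has $\gtrsim\ell^d(c_1h)^{-q}$ points in $\Omega$. By (1) we can fix $c_1=c_1(d)$ and choose:

- points $z_1,\dots,z_M\in\Omega$ at mutual distance at least $c_1h$;
- points $z'_1,\dots,z'_{K-M}\in\Omega'$ at mutual distance at least $c_1K^{-1/q}$.

Give each $z'_k$ the weight $1/(2K)$. Give each $z_k$ the common weight $w\in[1/(2M),1/M]$ that makes the total equal to one. Let $a=c_2h$, where $c_2(d)\le1/4$ is fixed below. Let $J=\lfloor\ell/(4a)\rfloor$, so that $\ell/8\le Ja\le\ell/4$. For $|j|\le J$ define
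$$m_j=w\sum_{k=1}^{M}\delta_{z_k+jae}+\frac1{2K}\sum_{k=1}^{K-M}\delta_{z'_k}.$$

**The MDP.** For each atom $z=(\mu,S)$ of some $m_j$, create an absorbing state $y_z$ with reward $\mathcal N((1-\gamma)\mu,(1-\gamma^2)S^2)$. Its return is $\mathcal N(\mu,S^2)$.

With $L=\lfloor H\rfloor$, add states $(i,j)$ for $0\le i\le L$ and $|j|\le J$, each with reward $\mathcal N(0,(1-\gamma^2)\sigma^2I)$. The transitions are as follows.

- From $(0,j)$, go to $y_z$ with probability $m_j(\{z\})$.
- From $(i,j)$ with $i\ge1$ and $|j|<J$, go to $(i-1,j\pm1)$ with probability $1/2$ each.
- From $(i,\pm J)$ with $i\ge1$, go to $(i-1,\pm J)$.

Condition (N$_\sigma$) holds. At the states $(i,j)$, the Bellman update moves components by a map $G$ whose iterates are
$$G^i(\mu,S)=(\gamma^i\mu,\ g_i(S)),\qquad g_i(\lambda)=\sqrt{\gamma^{2i}\lambda^2+(1-\gamma^{2i})\sigma^2}.$$
For $i\le L+1$ we have $\gamma^i\ge1/8$, and $g_i'\ge\gamma^{2i}$ on $[\sigma,1]$. If $S,S'$ have eigenpairs $(\lambda_k,u_k)$ and $(\lambda'_l,u'_l)$, then for any function $g$,
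$$\|g(S)-g(S')\|_F^2=\sum_{k,l}\big(g(\lambda_k)-g(\lambda'_l)\big)^2\langle u_k,u'_l\rangle^2 .$$
It follows that
$$|G^iz-G^iz'|\ge|z-z'|/64\qquad(z,z'\in\mathcal B_\sigma,\ i\le L+1).\tag{2}$$

**The projection undoes each split.** We claim that, for $1\le i\le L$ and $|j|<J$, the unique projection of $G^{i+1}_\#(\frac12m_{j-1}+\frac12m_{j+1})$ is $G^{i+1}_\#m_j$.

The first measure has $K+M$ atoms, arranged in $K$ groups. There are $K-M$ singletons of mass $1/(2K)$. There are $M$ pairs, each made of two atoms of mass $w/2$ at distance $2a'$, where $a'=\gamma^{i+1}a$. Replacing each pair by its midpoint produces $G^{i+1}_\#m_j$, at squared cost $M\kappa$ with $\kappa=wa'^2$.

Around each atom, of mass $p$ say, draw the closed ball of radius $\sqrt{3\kappa/p}$. The radius is at most $\sqrt6\,c_2h$ for an atom of a pair. By (1), it is at most $\sqrt6\,c_2K^{-1/q}$ for a singleton. By (2), the distance between atoms of different groups is at least:

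- $(c_1-2c_2)h/64$ for two pairs;
- $c_1K^{-1/q}/64$ for two singletons;
- $1/256$ for a pair and a singleton.

Fix $c_2$ so small that balls from different groups are disjoint.

Now take any set of at most $K$ centres and assign each atom to a nearest one. Consider a nonempty cell with $n$ atoms.

- If the cell lies within one group, it costs at least $(n-1)\kappa$, with equality only when its centre is its mean.
- Otherwise, its centre lies in balls of at most one group. At least $\max(1,n-2)\ge(n-1)/2$ of its atoms then cost more than $3\kappa$ each, so the cell costs strictly more than $(n-1)\kappa$.

The sum of $n-1$ over the cells is at least $M$. Hence the total cost is at least $M\kappa$, and equality forces the cells to be exactly the groups, with centres at their means. This proves the claim.

**Convergence.** At $y_z$ no reduction is needed, and all components converge to $z$. The probability measures on $\mathcal B_\sigma$ with at most $K$ atoms form a $W_2$-compact set. Consequently, if targets converge to a mixture with a unique projection, their projections converge to that projection. At states with $i=0$ or $|j|=J$, the limiting target has $K$ atoms and is its own unique projection. By the claim and induction on $i$, every run converges at $(i,j)$ to $G^{i+1}_\#m_j$.

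**The error.** Let $V$ be the position after $L$ steps of a simple random walk started at $0$ and stopped at $\pm J$. At state $(L,0)$, the true return has mixing measure $\mathbb E[G^{L+1}_\#m_V]$, whereas the algorithm converges to $G^{L+1}_\#m_0$.

Let $b=\gamma^{L+1}\in[1/8,1]$ and $\varphi(y)=b\ell\cos(y_d/(b\ell))$, which is 1-Lipschitz. Write $z_k=(\mu_k,S_k)$. The last coordinate of the component $G^{L+1}z_k$ has variance $v_k\le4\ell^2$. Since $V$ is symmetric, the integrals of $\varphi$ under the two laws differ by
$$b\ell\,\big(1-\mathbb E\cos(aV/\ell)\big)\sum_{k=1}^Mw\cos(\mu_{k,d}/\ell)\,e^{-v_k/(2b^2\ell^2)}\ \gtrsim\ \frac{a^2\,\mathbb EV^2}{\ell}.$$
Here we used $\cos(\mu_{k,d}/\ell)\ge\frac12$, $Mw\ge\frac12$ and $|aV|\le\ell/4$.

The quantity $\mathbb EV^2$ equals the expected number of moves of the walk. If the walk is stopped by time $L$ with probability at least $\frac12$, then $\mathbb EV^2\ge J^2/2$. Otherwise $\mathbb EV^2\ge L/2$. By (1), the error is therefore
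$$\gtrsim\min\{\ell,\ Hh^2/\ell\}=\min\{\ell,\ \varepsilon\ell^{-\beta}\}.\qquad∎$$

### A.3 Proof of Proposition 1

An optimal quadratic quantizer is a conditional expectation of the quantized variable, so it is smaller in convex order. The operator $\mathcal T^\pi$ preserves this order. By induction, $\nu_{n+1}(x)$ and $\mathcal T^\pi\nu_n(x)$ are dominated in convex order by $(\mathcal T^\pi)^{n+1}\delta_0(x)$, whose components lie in $\mathcal B_0$. Their fourth moments are thus $\lesssim1$, which already gives the constant bound.

By Pierce's lemma (Graf & Luschgy, 2000, Section 6), a law on $\mathbb R^d$ with fourth moment $\lesssim1$ is within $W_2$ distance $\lesssim K^{-1/d}$ of a law with at most $K$ atoms. Hence
$$\overline W_1(\nu_{n+1},\eta^\pi)\le\gamma\overline W_1(\nu_n,\eta^\pi)+CK^{-1/d},$$
and the result follows. ∎

### A.4 Proof of Lemma 1

(i) For a given set of centres, the cheapest transport sends every atom to a nearest centre. Moving centres to their nearest points in the convex hull of the atoms does not increase the cost. So $\mathcal C$ minimizes $\mathbb E\,\mathrm{dist}(Z,\mathcal C)^2$ among all subsets of $\mathcal Z$ with at most $K$ points, and $R=\mathrm{dist}(Z,\mathcal C)$. If $\mathbb E[Z\mid\hat Z]$ differed from $\hat Z$, using it instead would strictly reduce the cost.

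(ii) Let $Z'$ be $\hat Z$ with the value $c$ replaced by $c'$. By (i), $|Z-Z'|\ge R$ and
$$\mathbb E|Z-Z'|^2=\mathbb ER^2+\mathbb P(\hat Z=c)|c-c'|^2 .$$
Comparing $\mathcal C$ with $(\mathcal C\setminus\{c\})\cup\{y\}$ gives
$$\mathbb ER^2\le\mathbb E\min\{|Z-Z'|^2,|Z-y|^2\}\le\mathbb E|Z-Z'|^2-\mathbb E(R^2-|Z-y|^2)_+ ,$$
which is (ii).

(iii) The bound on $\mathbb ER^2$ follows by covering $\mathcal B_0$ with $K$ balls of radius $\lesssim K^{-1/q}$.

There are exactly $K$ centres, since otherwise one could add an uncovered atom. At least half of them have mass at most $2/K$. If $K\ge4$, two of these are within distance $\lesssim K^{-1/q}$, by volume comparison. Then (ii) gives
$$\mathbb E(R^2-|Z-y|^2)_+\lesssim\tau\quad\text{for all }y.$$
For $K\le3$ this inequality is trivial.

The values of $Z$ on the event $A_r\cap\{Z\in O\}$ can be covered by $\lesssim1$ balls of radius $r/8$ centred at such values $y$. On each of these balls $R\ge3r/8$, so $R^2-|Z-y|^2\ge r^2/8$. Each ball therefore has probability $\lesssim\tau/r^2$. ∎

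### A.5 Proof of Theorem 2

We may assume that $\eta$ has more than $K$ components. For a smooth function $\Phi$ on $\mathcal B_\sigma$, put
$$\Delta=\Phi(Z)-\Phi(\hat Z)-\nabla\Phi(\hat Z)\cdot(Z-\hat Z).\tag{3}$$
By Lemma 1(i), $\mathbb E\Phi(Z)-\mathbb E\Phi(\hat Z)=\mathbb E\Delta$.

Take $\Phi(\mu,S)=\mathbb E\varphi(\mu+S\zeta+s\zeta')$ with $\varphi$ 1-Lipschitz, so that $|\nabla\Phi|\le1$. We have $\Phi=\Psi(\mu,v)$, where $v=\sqrt{S^2+s^2}$ and $\Psi(\mu,v)=\mathbb E\varphi(\mu+v\zeta)$. Differentiating the Gaussian density in $\nabla\Psi=\mathbb E[\varphi'(\mu+v\zeta)(1,\zeta)]$ gives $\|\nabla^2\Psi\|\lesssim1/v$. Since $|\partial_Sv|\le1$ and $|\partial_S^2v|\le1/v$, we obtain $\|\nabla^2\Phi\|\lesssim1/(S+s)$.

Let $S$ now denote the second coordinate of $Z$, and put $Y=S+s+R\in[s+\sigma,5]$. Use the Hessian bound when $R\le(S+s)/2$, and $|\Delta|\le2R$ otherwise. In both cases $|\Delta|\lesssim R^2/Y$.

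Fix a dyadic $t\le8$. On $\{Y\le t\}$ we have $R\le t$ and $Z\in[-1,1]\times[0,t]$. For dyadic $r\le t$, this strip is covered by $\lesssim t/r^2$ balls of radius $r$. By Lemma 1(iii),
$$\mathbb E[R^2;\,Y\le t]\lesssim\sum_{r\text{ dyadic}}\min\{r^2,\ \tau t/r^2\}\lesssim\sqrt{\tau t}.$$
Summing over the events $\{t/2<Y\le t\}$ gives
$$\mathbb E|\Delta|\lesssim\sum_{t\ge s+\sigma}\sqrt{\tau/t}\lesssim\sqrt{\tau/(s+\sigma)}.$$
For $d=1$ we have $\tau=K^{-2}$, which concludes the proof. ∎

### A.6 Proof of Theorem 3

**The MDP.** Let $N$ be a large absolute constant, fixed below. The states are $x_0$ and absorbing states $y_0,\dots,y_N$.

- At $x_0$ the reward is $0$. The next state is $y_0$ with probability $1/2$, and each other $y_i$ with probability $1/(2N)$.
- At $y_0$ the reward is uniform on $\{-100N,\ -100N+\frac12\}$.
- At $y_i$, for $i\ge1$, the reward is the uniform mixture of the eight laws $\mathcal N(i+u/2,\ (3+v)/4)$ with $u\in\{0,1\}$ and $v\in\{0,1,2,3\}$.

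Both upper bounds follow from Theorem 1 and Proposition 1 after rescaling the rewards.

By expansions in bases 2 and 4, the return at $y_0$ is uniform on an interval of length one. For $i\ge1$, the return at $y_i$ has a mixing measure $m_i^*$ under which $(\mu,S^2)$ is uniform on $[2i,2i+1]\times[1,2]$. In particular, $\eta^\pi(x_0)$ has a density bounded by 2.

**Every centre is costly to remove.** At $y_i$ with $i\ge1$, each update has its components in a set of diameter at most 2. Each projection therefore has MW error $\lesssim K^{-1/2}$, uniformly in $i$ and $N$. The update contracts $W_2$ between mixing measures by $1/2$, because each map $(\mu,S)\mapsto(\mu_0+\mu/2,\sqrt{v_0+S^2/4})$ is $\frac12$-Lipschitz. Thus, for large $n$,
$$W_2(m_{\eta_n(y_i)},m_i^*)\le C_0K^{-1/2},$$
with $C_0$ independent of $N$.

The target at $x_0$ has mixing measure $\frac12m'+\frac12m''$, where $m'$ comes from $y_0$ and $m''$ from the other states. The measure $m''$ is within $C_0K^{-1/2}$ of a measure with planar density $\lesssim1/N$. Under the latter, the root mean square distance to any $K$ points is at least $c_0\sqrt{N/K}$, by an area bound. Fix $N$ with $c_0\sqrt N\ge C_0+1$. From now on, constants may depend on $N$.

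The projection at $x_0$ then has $\mathbb ER^2\ge1/(2K)$. The target has at most $(N+1)K$ atoms, so some atom $y$ contributes $\gtrsim K^{-2}$ to $\mathbb ER^2$. Lemma 1(ii) gives
$$\mathbb P(\hat Z=c)\,|c-c'|^2\gtrsim K^{-2}\quad\text{for all distinct centres }c,c'.\tag{4}$$

**Few centres serve $m'$.** For $n\ge1$, the supports of $m'$ and $m''$ have diameter at most $3N$ and are at least $49N$ apart. Placing one centre in each shows that $\mathbb ER^2\le9N^2$. So each support has an atom within $5N$ of a centre, and $R\le8N$ throughout. No centre therefore serves both supports.

By Lemma 1(i), the $K_1$ centres serving $m'$ are Dirac masses in an interval of length $1/2$, with total weight $1/2$. At least half of them have weight at most $1/K_1$. If $K_1\ge4$, two of these are within distance $\lesssim1/K_1$, and (4) gives $K_1^{-3}\gtrsim K^{-2}$. In all cases $K_1\lesssim K^{2/3}$.

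Let $F$ be the set of these Dirac locations, let $\alpha=1/(8K_1)$, and let $\varphi=(\alpha-\mathrm{dist}(\cdot,F))_+$. The integral of $\varphi$ is at least $\alpha/2$ under $\eta_{n+1}(x_0)$. It is at most $2K_1\alpha^2=\alpha/4$ under $\eta^\pi(x_0)$. The error is thus at least $\alpha/4\gtrsim K^{-2/3}$. ∎

### A.7 Proof of Theorem 4

Say that a bounded function has *scale $t$* if its Fourier transform is supported in $\{1/(2t)\le|\xi|\le2/t\}$. Fix a smooth radial function $\chi$, supported in $\{1/4\le|\xi|\le4\}$ and equal to one near $\{1/2\le|\xi|\le2\}$. We first make the directional argument of Section 6 precise.

**Lemma 2.** *Let $f$ have scale $t\le1$ and $\|f\|_\infty\le1$. On $\mathcal B_\sigma$ define*
$$\Phi(\mu,S)=\big(f*\mathcal N(0,\ S^2+(t^2-\sigma^2/2)I)\big)(\mu).\tag{5}$$
*Then $|\nabla^j\Phi|\lesssim t^{-j}$ for $j=0,1,2$. Moreover, let $t\le r\le2\,\mathrm{diam}\,\mathcal B_0$, and let $\nu$ be a measure on $\mathcal B_\sigma$ giving mass at most $\alpha$ to every ball of radius $r$. Then, for the same $j$,*
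$$\int|\nabla^j\Phi|^2\,d\nu\lesssim\alpha\,t^{-2j-d}\,r^{2d-q}.$$

*Proof.* Partition $\mathrm{Sym}_d$ into congruent cubes $Q$ of diameter $r$. Keep those meeting $\{\sigma I\preceq S\preceq I\}$, and choose a point $S_Q$ in each intersection. For $(\mu,S)\in\mathcal B_\sigma$ with $S\in Q$, set
$$\Gamma_Q=\frac{t^2}{8r^2}S_Q^2,\qquad\Gamma=S^2+\Big(t^2-\frac{\sigma^2}2\Big)I-\Gamma_Q,\qquad\Lambda_Q=2S_Q^2+3r^2I .$$
We have $S_Q^2\preceq2S^2+2r^2I$, and the same with $S$ and $S_Q$ exchanged. It follows that
$$\frac{t^2}{28r^2}\Lambda_Q\ \preceq\ \frac14(S^2+t^2I)\ \preceq\ \Gamma\ \preceq\ \Lambda_Q.\tag{6}$$
With $F_Q=f*\mathcal N(0,\Gamma_Q)$, we can write $\Phi(\mu,S)=\int F_Q(y)\,\mathcal N(y;\mu,\Gamma)\,dy$.

*Step 1: derivatives.* Differentiate in a unit direction $(v,X)$, keeping $\Gamma_Q$ fixed. The first two derivatives of $\Gamma$ are $SX+XS$ and $2X^2$. By (6), $\|\Gamma^{-1/2}\|\le2/t$ and $\|\Gamma^{-1/2}S\|\le2$. The $j$-th derivative of the Gaussian density is therefore that density times a polynomial in $\Gamma^{-1/2}(y-\mu)$, of degree at most $2j$ and with coefficients $\lesssim t^{-j}$. By Cauchy–Schwarz,
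$$|\nabla^j\Phi(\mu,S)|^2\lesssim t^{-2j}\int F_Q(y)^2\,\mathcal N(y;\mu,\Gamma)\,dy.\tag{7}$$
Since $|F_Q|\le1$, this proves the first assertion.

*Step 2: integration over the means.* By (6), $\mathcal N(y;\mu,\Gamma)\lesssim(r/t)^d\,\mathcal N(y;\mu,\Lambda_Q)$. Since $\Lambda_Q\succeq3r^2I$, we also have $\mathcal N(y;\mu,\Lambda_Q)\lesssim\mathcal N(y;\mu',2\Lambda_Q)$ whenever $|\mu-\mu'|\le r$. Average over such $\mu'$ and use $\nu\{S\in Q,\ |\mu-\mu'|\le r\}\lesssim\alpha$. This gives
$$\int_{S\in Q}\mathcal N(y;\mu,\Gamma)\,d\nu\lesssim\alpha t^{-d}\int_{|\mu'|\le1+r}\mathcal N(y;\mu',2\Lambda_Q)\,d\mu'\lesssim\alpha t^{-d}(1+|y|^2)^{-d},$$
where the last step uses $\|\Lambda_Q\|\lesssim1$. In view of (7), it remains to prove that
$$\sum_Q\int F_Q(y)^2(1+|y|^2)^{-d}\,dy\lesssim r^{2d-q}.\tag{8}$$

*Step 3: orthogonality.* The function $F_Q$ is obtained from $f$ by the Fourier multiplier $p_Q(\xi)=\chi(t\xi)e^{-\xi^\top\Gamma_Q\xi/2}$. Put $u=\xi/|\xi|$. Since $t\le1$ and $\|\Gamma_Q\|\le1$, every partial derivative $\partial p_Q$ of order between $0$ and $d$ satisfies
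$$|\partial p_Q(\xi)|^2\lesssim e^{-\xi^\top\Gamma_Q\xi/2}\,\mathbf 1_{|\xi|\ge1/(4t)}\le e^{-|S_Qu|^2/(256r^2)}.$$
For $k\ge1$, the cubes with $|S_Qu|\le kr$ lie in a bounded set on which $|Su|\le(k+1)r$. In an orthonormal basis starting with $u$, this condition bounds the $d$ entries of the first column of $S$. The set thus has volume $\lesssim(kr)^d$. Each cube has volume $\asymp r^{q-d}$, so there are $\lesssim k^dr^{2d-q}$ such cubes. Summing over $k$,
$$\sup_\xi\sum_Q|\partial p_Q(\xi)|^2\lesssim r^{2d-q}.$$

By Leibniz's rule and Cauchy–Schwarz, the map $(u_Q)\mapsto\sum_Qp_Qu_Q$ has squared norm $\lesssim r^{2d-q}$ from the Sobolev space $W^{d,2}(\mathbb R^d;\ell^2)$ to $W^{d,2}(\mathbb R^d)$. By Plancherel's theorem, these are the Fourier images of the $L^2$ spaces with weight $(1+|y|^2)^d$. Taking adjoints, the map $f\mapsto(F_Q)$ obeys the same bound between the $L^2$ spaces with weight $(1+|y|^2)^{-d}$. This weight is integrable and $|f|\le1$, so (8) follows. ∎

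We return to the theorem, and may assume that $\eta$ has more than $K$ components.

**One scale.** Let $t\le1$ be dyadic, let $\Phi$ be as in Lemma 2, and put $h=(\tau t^d)^{1/(q+2)}$. We show that
$$|\mathbb E\Phi(Z)-\mathbb E\Phi(\hat Z)|\lesssim(h/t)^2=K^{-2/q}\,t^{-1-\beta}.\tag{9}$$
If $h\ge t$, this follows from $|\Phi|\le1$. Otherwise we bound the remainder $\Delta$ of (3) on each event $A_r$, for dyadic $r$.

For $\lambda\in[0,1]$, let $\nu_{r,\lambda}$ be the law of $Z_\lambda=\hat Z+\lambda(Z-\hat Z)$ restricted to $A_r$. Its total mass is at most one. Since $|Z_\lambda-Z|\le r$ on $A_r$, Lemma 1(iii) shows that it gives mass $\lesssim\tau/r^2$ to balls of radius $r$. There are three ranges of $r$.

- If $r\le h$, the uniform Hessian bound gives $\mathbb E[|\Delta|;A_r]\lesssim(r/t)^2$.

- If $h<r\le t$, use $|\Delta|\le r^2\int_0^1|\nabla^2\Phi(Z_\lambda)|\,d\lambda$. Balls of radius $t$ have mass $\lesssim(t/r)^q\tau/r^2$. Cauchy–Schwarz and Lemma 2 with radius $t$ give
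$$\mathbb E[|\Delta|;A_r]\lesssim(r/t)^2\big(\tau t^dr^{-q-2}\big)^{1/2}=(h/t)^2(h/r)^{(q-2)/2}.$$

- If $r>t$, use $|\Delta|\le r|\nabla\Phi(Z_0)|+r\int_0^1|\nabla\Phi(Z_\lambda)|\,d\lambda$. Cauchy–Schwarz and Lemma 2 with radius $r$ give
$$\mathbb E[|\Delta|;A_r]\lesssim\big(\tau t^{-d-2}r^{2d-q}\big)^{1/2}=(h/t)^{(q+2)/2}(t/r)^{(q-2d)/2}.$$

For $d\ge2$ we have $q>2d>2$. The three sums over $r$ are therefore geometric, and (9) follows.

**All scales.** Let $\varphi$ be 1-Lipschitz. Choose a radial Schwartz function $\psi$ whose Fourier transform equals one on $\{|\xi|\le1\}$ and vanishes on $\{|\xi|\ge2\}$. With $\psi_t=t^{-d}\psi(\cdot/t)$, the Littlewood–Paley decomposition is
$$\varphi=\varphi*\psi_2+\sum_{t\le1\text{ dyadic}}\varphi_t,\qquad\varphi_t=\varphi*(\psi_t-\psi_{2t}).$$
Each $\varphi_t$ has scale $t$ and $\|\varphi_t\|_\infty\lesssim t$, so the series converges uniformly.

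The function $(\mu,S)\mapsto\mathbb E(\varphi*\psi_2)(\mu+S\zeta+s\zeta')$ has Hessian $\lesssim1$. By (3) it contributes $\lesssim\mathbb ER^2\lesssim K^{-2/q}$.

Put $\bar s^2=s^2+\sigma^2/2$, so that $\bar s\asymp s+\sigma$. Let $f_t$ be obtained from $\varphi_t$ by the multiplier $\chi(t\xi)\,e^{(t^2-\bar s^2)|\xi|^2/2}$. Then $\mathbb E\varphi_t(\mu+S\zeta+s\zeta')$ is exactly (5) with $f=f_t$.

In the variable $t\xi$, this multiplier is supported in a fixed annulus, and its derivatives up to order $d+1$ are $\lesssim\min\{1,t/\bar s\}$. The $L^1$ norm of its kernel obeys the same bound. Hence $\|f_t\|_\infty\lesssim t\min\{1,t/\bar s\}$. Applying (9) at each scale, and using $0<\beta<1$, we conclude that
$$W^{(s)}(\eta,\eta')\lesssim K^{-2/q}\Big(1+\sum_{t\le1\text{ dyadic}}t^{-\beta}\min\{1,t/\bar s\}\Big)\lesssim K^{-2/q}(s+\sigma)^{-\beta}.\qquad∎$$
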